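# A Square-Root Law for Dataset Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many synthetic examples does a neural network need to learn a task from an initialization that the distiller has never seen? We answer this question, up to logarithmic factors, for multi-index models in $\mathbb R^d$. Every low-rank shallow teacher with $D$ latent parameters can be converted into $\tilde O(\sqrt D+D/d)$ examples on which two gradient steps, from a fresh random initialization, teach it to a wide two-layer ReLU network. We also prove a matching lower bound. At logarithmic precision it holds for every rotation-equivariant learner, whatever its depth or training time. In high ambient dimension, the optimal size is therefore $\tilde\Theta(r^{p/2})$ for degree-$p$ polynomials of intrinsic dimension $r$. For $\alpha$-smooth links, the optimal error with $M$ examples is $\tilde\Theta(M^{-2\alpha/r})$, whereas rotation-invariant kernel methods cannot beat $\tilde\Omega(M^{-\alpha/r})$. The gain comes from the inner products between examples, which a feature-learning network is able to read.

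## 1 Introduction

### 1.1 Background

Dataset distillation (DD) replaces a training set by a few synthetic examples (Wang et al., 2018; Zhao et al., 2021). It is normally evaluated by fixing the number of examples and training new, randomly initialized networks on them. The basic theoretical question is how this number must grow with the difficulty of the task.

Kinoshita, Nishikawa and Toyoizumi (2026) brought task structure into this question. For a polynomial of $r$ linear projections, they showed that gradient matching moves synthetic inputs into the relevant subspace, and they obtained a memory cost of $\tilde\Theta(r^2d+L)$ for a network of width $L$. They proposed that the necessary size is governed by the complexity of the task. Their guarantee, however, is for one fixed initialization, its second phase uses a number of examples proportional to $L$, and it has no matching lower bound.

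This paper determines the law. One might expect to need an example for each degree of freedom of the task, or an example for each neuron of a network representing it. Both guesses can be polynomially too large. A set of $M$ examples has about $M^2$ inner products, and we show that gradient descent can use essentially all of them.

**Table 1.** Number of examples for error $\epsilon$ when $d$ is large. The kernel row assumes logarithmic precision.

| | Initialization | Degree-$p$ link | $\alpha$-smooth link |
|---|---|---|---|
| Kinoshita et al. (2026) | Fixed | $\tilde O(r^2+L)$, with $L\gtrsim r^{3p}/\epsilon^2$ | Not covered |
| Invariant kernels (Theorem 4.4) | None | $\tilde\Omega(r^{p-1})$ | $\tilde\Omega(\epsilon^{-r/\alpha})$ |
| **Two gradient steps (Corollary 4.3)** | **Fresh** | $\tilde\Theta(r^{p/2})$ | $\tilde\Theta(\epsilon^{-r/(2\alpha)})$ |

### 1.2 Contributions

- We distill any shallow teacher with $D$ latent parameters into $\tilde O(\sqrt D+D/d)$ examples. One set serves fresh initializations over a whole range of widths. All parameters are trained together, and the link needs no non-degeneracy condition.
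- We prove matching lower bounds for every distillation algorithm. One covers all rotation-equivariant learners at finite precision. The other covers gradient descent on arbitrary real data.
- We obtain the optimal size for polynomial and Hölder links, including a change of regime at $M\approx d$.
- We show that kernel learners, sets that match the initial gradient, and inputs confined to the relevant subspace all need $\tilde\Omega(D/r)$ examples.

### 1.3 Related Works

Size bounds for DD are known for linear and kernel regression (Izzo and Zou, 2023; Maalouf et al., 2023; Chen et al., 2024). Luo and Xu (2025) derive an $M^{-1/2}$ law under contractive dynamics, with lower bounds driven by the diversity of training configurations. Li et al. (2026a,b) study the composition of distilled sets and the amount of source data needed. To our knowledge, no earlier work gives matching bounds in terms of task complexity for a feature-learning network with an unknown initialization.

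Several of our tools have precedents. Rotation invariance was used for sample complexity lower bounds by Ng (2004) and by Li, Zhang and Arora (2021). Splitting an address into a row and a column, so that $\sqrt n$ threshold units store $n$ bits, goes back to Nechiporuk (1964). A similar square root appears in network memorization (Yun et al., 2019). Abbe and Sandon (2020) make gradient descent execute a computation by designing the network, whereas we design only the data. Yarotsky (2018) doubles an approximation exponent by a different mechanism, bit extraction in very deep networks. Our pseudo-dimension count follows Goldberg and Jerrum (1995) and Bartlett et al. (1998).

**Organization.** Sections 2 and 3 give the definitions and the setting. Section 4 states the results, and Section 5 discusses them. Complete proofs are in Appendices A–C.

**Notation.** For a function, $\|\cdot\|$ is the $L^2$ norm under the standard Gaussian measure. We write $\bar x=(x,1)$ and $\sigma(t)=\max(t,0)$, with $\sigma'(0)=0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$, $L$ and $1/\epsilon$.

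## 2 Preliminaries

A *learner* $\mathcal A$ is a randomized map from datasets $\mathcal D=\{(x_m,y_m)\}_{m=1}^M$ to functions on $\mathbb R^d$.

**Definition 2.1.** A dataset $\mathcal D$ is *$\epsilon$-distilled* for a target $f^*$ if $\|\mathcal A(\mathcal D)-f^*\|\le\epsilon$ with probability greater than $1/2$. It is *$\beta$-bit* if all input coordinates and labels are multiples of $2^{-\beta}$ in $[-2^\beta,2^\beta]$.

The dataset may depend on the target in any way, but it cannot depend on the randomness of the learner.

**Definition 2.2.** A learner is *equivariant* if $\mathcal A(\{(Qx_m,y_m)\}_m)$ has the same law as $\mathcal A(\mathcal D)\circ Q^\top$ for every orthogonal matrix $Q$.

Examples are gradient descent and SGD, with or without momentum and weight decay, on any network whose first layer is fully connected and isotropically initialized.

**Definition 2.3.** For a class $\mathcal G$ of functions on $\mathbb R^r$, $\mathrm{Ent}(\mathcal G,\epsilon)$ is the logarithm of the largest size of a subset whose pairwise distances are at least $5\epsilon$.

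## 3 Problem Setting and Assumptions

### 3.1 Task Setup

The target is a multi-index model $f^*(x)=g(B^\top x)$, where $x\sim N(0,I_d)$, $B\in\mathbb R^{d\times r}$ and $B^\top B=I_r$. We call $g$ the link and write $S^*$ for the column space of $B$.

**Definition 3.1.** A *teacher of order $q\ge1$* with $K\ge r$ neurons is a link of the form
$$g(z)=\sum_{k=1}^Ks_k\,\sigma(\langle u_k,\bar z\rangle)^q,\qquad s_k\in\{\pm1\},\quad u_k\in\mathbb R^{r+1},$$
where $q$ is an integer. Its size is $D=Kr$.

By homogeneity, and after padding with zero neurons, $q=1$ covers every two-layer ReLU network of rank $r$. We also consider two classes of links:

- $\mathcal P_{r,p}$, the polynomials of degree at most $p$ with $\|g\|\le1$;
- $\mathcal H_{r,\alpha}$, the unit ball of the Hölder space of order $\alpha>0$ on $\mathbb R^r$.

### 3.2 Trained Model

The student is
$$f_\theta(x)=\frac1L\sum_{i=1}^La_i\,\sigma(\langle w_i,x\rangle+b_i).$$
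Apart from the mean-field factor $1/L$, the model and its symmetric initialization are those of Kinoshita et al. (2026).

**Assumption 3.2.** The neurons form $L/2$ independent pairs. The two neurons of a pair share $w\sim N(0,I_d/d)$ and $b=0$. Their output weights are $+1$ and $-1$.

### 3.3 Optimization Dynamics

**Assumption 3.3.** All parameters are trained by full-batch gradient descent on $\mathcal L(\theta,\mathcal D)=\frac1{2M}\sum_m(f_\theta(x_m)-y_m)^2$, with the mean-field step size $\eta L$ for a prescribed $\eta\in(0,1]$.

Let $f_t$ be the network after $t$ steps, so that $f_0=0$. Writing $\omega=(w,b)$, each neuron follows
$$\omega^+=\omega+a\,(U_{\mathcal D}-F_t)(\omega),\qquad a^+=a+\langle\omega,(U_{\mathcal D}-F_t)(\omega)\rangle,\tag{1}$$
where
$$U_{\mathcal D}(\omega)=\frac\eta M\sum_my_m\bar x_m\mathbf 1\{\langle\omega,\bar x_m\rangle>0\}.$$
The *feedback* $F_t$ is the same sum with $f_t(x_m)$ in place of $y_m$.

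## 4 Main Result

### 4.1 Distilling an Arbitrary Teacher

**Theorem 4.1 (Square-root distillation).** For each $q$ there is a constant $C$ such that the following holds under Assumptions 3.2 and 3.3. Let the link be a teacher of order $q$ and size $D$. Let $\epsilon\in(0,1]$ and $P\ge\max\{d,K,1/\epsilon,\max_k\|u_k\|\}$. Suppose that $d\ge2r+C\log P$ and $P^C\le\bar L\le e^P$.

(i) There is a $\lceil C\log(\bar L/\eta)\rceil$-bit dataset with $\|x_m\|\le3$ and
$$M\le C\Big(\sqrt D+\frac Dd\Big)\log P$$
such that, for each even width $L\in[P^C,\bar L]$, we have $\|f_2-f^*\|\le\epsilon$ with probability at least $0.99$.

(ii) If $L=\bar L$ and $\eta T\le L^{-C}$, there is a dataset obeying the same bounds such that, with probability at least $0.99$, $\|f_t-f^*\|\le\epsilon$ for all $2\le t\le T$.

The datasets are given by explicit formulas in $B$ and the teacher's weights. Any teacher fitted to real data can therefore be distilled at an additional error of $\epsilon$. When $K\gg r$ and $d\gg r$, the dataset has far fewer examples than the teacher has neurons.

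### 4.2 Lower Bounds and the Optimal Size

In Theorems 4.2 and 4.4 we take $B=(e_1,\dots,e_r)$ and $\epsilon\le1$. The class $\mathcal G$ is bounded in Gaussian $L^4$ by some $\Gamma\ge1$, and $C$ is an absolute constant.

**Theorem 4.2.** Suppose that every $g\in\mathcal G$ has an $\epsilon$-distilled set of at most $M$ examples whose inputs, together with $S^*$, span at most $d'$ dimensions. One may always take $d'=\min(M+r,d)$.

(i) If the learner is equivariant and the sets are $\beta$-bit, then
$$\mathrm{Ent}(\mathcal G,\epsilon)\le CMd'(\beta+\log d).$$

(ii) If the learner is that of Section 3 run for $T$ steps, then for arbitrary real data
$$\mathrm{Ent}(\mathcal G,\epsilon)\le CMd'\,T^2\log(LMd)\log(2\Gamma/\epsilon).$$

Let $M^*(\mathcal G,\epsilon)$ be the least $M$ such that every target with link in $\mathcal G$ has an $\epsilon$-distilled set of at most $M$ real-valued examples for the two-step learner.

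**Corollary 4.3 (Square-root law).** Consider either of the following cases.

- $\mathcal G=\mathcal P_{r,p}$, with $p\ge2$ fixed and $\epsilon\le1/10$. Put $D=r^p$.
- $\mathcal G=\mathcal H_{r,\alpha}$, with $r$ and $\alpha$ fixed and $\epsilon$ small enough. Put $D=\epsilon^{-r/\alpha}$.

Suppose that $d\ge2r+C\log(d/\epsilon)$ and $(d/\epsilon)^C\le L\le e^d$, where $C$ depends on the fixed parameters. Then
$$M^*(\mathcal G,\epsilon)=\tilde\Theta\Big(\sqrt D+\frac Dd\Big).$$
With polylogarithmic precision, no equivariant learner attains a smaller order.

For Hölder links, the best error is thus $M^{-2\alpha/r}$ while $M\le d$, and $(Md)^{-\alpha/r}$ afterwards, up to logarithms.

### 4.3 What the Square-Root Law Requires

Taking $d'=r$ in Theorem 4.2 shows that inputs confined to $S^*$ need $\tilde\Omega(D/r)$ examples. The same barrier applies to kernel-based DD (Nguyen et al., 2021) and to accurate gradient matching.

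**Theorem 4.4.**

(i) Let $k(Qx,Qx')=k(x,x')$ for all orthogonal $Q$, with $k(x,\cdot)\in L^2$. Suppose that every target with link in $\mathcal G$ is within $\epsilon$ of some $\sum_{m=1}^Mc_mk(x_m,\cdot)$, with real $c_m$ and $\beta$-bit $x_m$. Then
$$\mathrm{Ent}(\mathcal G,\epsilon)\le CM\big(r\beta+\log(2d\Gamma/\epsilon)\big).$$

(ii) Let $\mathcal L^*(\theta)=\frac12\|f_\theta-f^*\|^2$ and $2\le p\le r$. Suppose that every link in $\mathcal P_{r,p}$ has a $\beta$-bit set $\mathcal D$ of at most $M$ examples with
$$\mathbb E\|\nabla\mathcal L(\theta^{(0)},\mathcal D)-\nabla\mathcal L^*(\theta^{(0)})\|^2\le10^{-2}\,\mathbb E\|\nabla\mathcal L^*(\theta^{(0)})\|^2,$$
where $\theta^{(0)}$ follows Assumption 3.2. Then $\binom rp\le CM(r\beta+\log d)$.

### 4.4 Proof Sketch

**(i) Examples as gates.** Two nearby examples with nearly opposite labels add a term $u\,\mathbf 1\{\langle\omega,\bar x\rangle>0\}$ to $U_{\mathcal D}$, where $x$ and $u$ can be chosen independently. A gradient step therefore applies one layer of a threshold circuit to the weights of each neuron.

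**(ii) Sampling the teacher.** We arrange the teacher's neurons in a table. The first step selects a few student neurons and writes a random row number into their coordinates orthogonal to $S^*$. The second step combines this row with a random column and writes the table entry into $S^*$. One gate serves all rows, so $n$ rows cost $\tilde O(n+D/n)$ gates. Gates also fire by accident, and we choose the scales so that these accidents and the feedback are negligible.

**(iii) Lower bounds.** The error of an equivariant learner depends only on the labels, the projections of the inputs onto $S^*$, and their Gram matrix. These amount to $O(Md')$ numbers. For kernels and initial gradients, only the diagonal of the Gram matrix can help.

## 5 Discussion and Conclusion

**Comparison with Prior Works.** Corollary 4.3 confirms, in a sharp form, the proposal of Kinoshita et al. (2026) that task complexity governs the distilled size. The optimal mechanism differs from the one they analyzed. Their first phase moves inputs into $S^*$, whereas Theorem 4.2 forces sets of size $\tilde O(\sqrt D)$ to span $\tilde\Omega(\sqrt D)$ dimensions for some targets. Directions irrelevant to the task serve as storage, which explains why a larger ambient dimension reduces the optimal size.

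**Limitations.** Our sets are constructed explicitly, and we do not show that a gradient-based distiller finds them. They use close pairs of inputs with polynomially large labels, which the student does not fit. The width is a polynomial of high degree, and training beyond two steps is covered only for small step sizes. Theorem 4.2(i) does not apply to convolutional networks or Adam, which are not equivariant. Whether the law survives with bounded labels remains open.

In summary, $M$ distilled examples can convey $M\min(M,d)$ degrees of freedom to a freshly initialized network, up to logarithms. Two gradient steps attain this capacity.

## Appendix A. Proof of Theorem 4.1

Constants $C$ depend only on $q$ and may change from line to line. We write $X\preceq Y$ if the absolute value or norm of $X$ is at most $P^CY$.

The construction has an integer parameter $\lambda\ge P^{C_0}$. No exponent hidden in $\preceq$ depends on $C_0$. We fix $C_0$ last, so large that each bound $X\preceq Y/\lambda$ below gives $|X|\le\epsilon Y/1000$. We take $\lambda=\lceil P^{C_0}\rceil$ in part (i) and $\lambda=\lfloor L^{1/16}\rfloor$ in part (ii). In both cases $L\ge\lambda^{16}$.

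By equivariance, we may build the dataset for $B=(e_1,\dots,e_r)$ and then rotate it. Rounding is done at the very end.

### A.1 A Normal Form for the Teacher

**Lemma A.1.** There exist

- a number $0<\kappa\preceq1$,
- integers $h_1,\dots,h_{n_3}\preceq1$ with $n_3\le C\log P$,
- vectors $v_1,\dots,v_{4K}\in\mathbb Z^{r+1}$ with $v_k\preceq1$, and signs $s'_1,\dots,s'_{4K}$, half of them positive,

such that the function
$$\tilde g(z)=\kappa\sum_{k=1}^{4K}s_k'\,\mathbb E\big|\langle v_k,\bar z\rangle+\Xi\big|$$
satisfies $\|\tilde g-g\|\le\epsilon/2$. Here $\Xi=\sum_l\pm h_l$ with independent fair signs.

*Proof.* Let $Y$ be a sum of $q-1$ independent uniform variables on $[-H,H]$. Put
$$\phi(t)=\tfrac12\mathbb E|t+Y|=\mathbb E\sigma(t+Y)-t/2.$$
Then $\phi(t)=t/2$ for $t\ge(q-1)H$. For $t\le2H$ we have $\int_0^{2H}\sigma(t-y)^j\,dy=\sigma(t)^{j+1}/(j+1)$. Applying this $q-1$ times gives
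$$\mathbb E\sigma\big(t-(q-1)H+Y\big)=\frac{\sigma(t)^q}{q!\,(2H)^{q-1}}\qquad(t\le 2H).$$
Hence
$$\psi(t)=q!\,(2H)^{q-1}\big[\phi(t-(q-1)H)+\phi(t+(q+1)H)-\phi(qH)-\phi(qH)\big]$$
equals $\sigma(t)^q$ on $[-H,H]$. Since $\psi$ is $CH^{q-1}$-Lipschitz, $|\psi(t)-\sigma(t)^q|\le C|t|^{q+1}/H$ for all $t$. Replacing $\sigma^q$ by $\psi$ in $g$ therefore costs at most $CKP^{q+1}/H$, which is at most $\epsilon/4$ for some $1\le H\preceq1$.

A uniform variable on $[-H,H]$ has the law of $H\sum_{l\ge1}\pm2^{-l}$. Truncate these series at $l=l_0$, and round the coefficients of the $4K$ affine arguments of $\phi$ to multiples of $h_0=H2^{-l_0}$. This costs at most $CKH^{q-1}h_0\sqrt{r+1}$, which is at most $\epsilon/4$ for some $l_0\le C\log P$. Factoring out $h_0$ gives the claim, with $\kappa=q!(2H)^{q-1}h_0/2$. ∎

Set
$$n_1=2\lfloor\min(\sqrt D,d/8)\rfloor,\qquad n_2=\lceil4K/n_1\rceil.$$
Place the $v_k$ in an $n_1\times n_2$ table $(v_{ij})$, with the positive ones in the first half of the rows and the negative ones in the second half. From now on, $s_i$ denotes the sign of row $i$. Fill the empty cells with zero vectors. Their contributions cancel between the two halves, so
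$$\tilde g(z)=\kappa\sum_{i,j}s_i\,\mathbb E|\langle v_{ij},\bar z\rangle+\Xi|.\tag{2}$$

### A.2 The Vector Field

We divide the coordinates of $\omega=(w,b)$ as follows.

- The *signal* coordinates are $w_1,\dots,w_r,b$. We identify their span with $\mathbb R^{r+1}$, with basis $e_1,\dots,e_r,e_b$.
- The *address* coordinates are $\mu_i,\nu_i$ for $i\le n_1$.
- The *column* coordinates are $\chi=(\chi_1,\chi_2)$.
- The *coins* are $\xi_1,\dots,\xi_{n_3}$.

These fit in $\mathbb R^{d+1}$ because $2n_1\le d/2$ and $r+2+n_3\le d/2$. Any other coordinates are unused.

Let $\mathcal B$ consist of the signal basis vectors multiplied by $\pm2^l$, for $0\le l\le C\log P$. Binary expansion gives $v_{ij}=\sum_{e\in\mathcal B}c_{ije}\,e$ with $c_{ije}\in\{0,1\}$. Define the linear forms
$$Z_{je}=\sum_ic_{ije}\nu_i,\qquad Z_*=\sum_i\nu_i,\qquad \ell_j=\chi_2\cos\frac{\pi j}{n_2}-\chi_1\sin\frac{\pi j}{n_2}\quad(0\le j\le n_2).$$
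Let $\ell_{j,e}=\ell_j+w_k/\lambda$ if $e$ is parallel to $e_k$ with $k\le r$, and let $\ell_{j,e}=\ell_j$ if $e$ is parallel to $e_b$. We call the $\ell_{j,e}$ and the $\xi_l$ *read forms*.

The lines $\ell_j=0$ cut the $\chi$-plane into $2n_2$ equal sectors. So at initialization, almost surely,
$$\operatorname{sgn}\ell_{j-1}-\operatorname{sgn}\ell_j=2\tau\,\mathbf 1\{J=j\},\tag{3}$$
where $(J,\tau)$ is a function of $\chi$ that is uniform on $\{1,\dots,n_2\}\times\{\pm1\}$.

For a linear form $\ell$ in $w$, the *gate* $[\ell]$ is $\mathbf 1\{\ell(w)+b>0\}$, and $\ell(w)+b$ is its *argument*. We use two kinds of *switch*. When no argument vanishes, they are given by
$$\begin{aligned}\mathsf W(\ell,\ell')&:=[\ell+\ell']-[\ell-\ell']=\operatorname{sgn}(\ell')\,\mathbf 1\{|\ell+b|<|\ell'|\},\\ \mathsf S(\ell,\ell')&:=2[\ell]-[\ell+\ell']-[\ell-\ell']=\operatorname{sgn}(\ell+b)\,\mathbf 1\{|\ell+b|<|\ell'|\}.\end{aligned}$$

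Put $R=\lambda^6$ and $\delta=\lambda^{-5}$. In polar coordinates, at initialization,
$$m(\rho):=\mathbb E\big[\mu_i^2\,\mathbf 1\{|\nu_i|<\rho|\mu_i|\}\big]=\frac2{\pi d}\Big(\arctan\rho+\frac\rho{1+\rho^2}\Big)\ge\frac\rho{2d}\qquad(0\le\rho\le1).$$
By continuity, we can choose $\rho$ such that
$$\lambda^2R^2m(\rho)=n_2\kappa,\qquad0<\rho\preceq\lambda^{-14}.\tag{4}$$
The field we want is $U=U_1+U_2$, where
$$\begin{aligned}U_1&=R\sum_is_i\,\mathsf W(\nu_i,\rho\mu_i)\,(e_{\mu_i}+e_{\nu_i}),\\ U_2&=\lambda^2\sum_{j=1}^{n_2}\sum_{e\in\mathcal B}\big[\mathsf S(\ell_{j-1,e},\delta Z_{je})-\mathsf S(\ell_{j,e},\delta Z_{je})\big]e+2\lambda^2\sum_lh_l\,\mathsf S(\xi_l,\delta Z_*)\,e_b.\end{aligned}$$
Everywhere, $U_1\preceq R$ and $U_2\preceq\lambda^2$. The values of $U_2$ lie in the signal lattice $\lambda^2\mathbb Z^{r+1}$. The next lemma shows that a step along $U_2$ turns $U_2$ off.

**Lemma A.2.** Let $|a|\ge1$. Suppose that at $\omega$ we have $b=0$, and that all of $\ell_j$, $\xi_l$, $\delta Z_{je}$, $\delta Z_*$ and $w_k/\lambda$ (for $k\le r$) are $\preceq|a|$. Then $U_2(\omega')=0$ at $\omega'=\omega+aU_2(\omega)$. Moreover, each gate argument of $U_2$ at $\omega'$ is either unchanged or at least $1$ in absolute value.

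*Proof.* Only signal coordinates move. Each one that moves does so by an amount between $|a|\lambda^2$ and $P^C|a|\lambda^2$.

Suppose that $b$ moves. Then $|b'|\ge|a|\lambda^2$, while all other terms of every argument are $\preceq|a|\lambda$. So every switch of $U_2$ has $|\ell+b'|>|\ell'|+1$ and vanishes.

Suppose that $b$ does not move. If $w_k$ moves, then $|w_k'|/\lambda\ge|a|\lambda/2$, and the same conclusion holds for all switches that write to $e_k$. Every remaining switch writes to a coordinate that did not move, and its arguments are unchanged. Those components of $U_2$ were zero at $\omega$, so they are zero at $\omega'$. ∎

### A.3 Realization by Examples

The field $U$ is a sum of $2n_1+6n_2|\mathcal B|+3n_3$ terms $u\,\mathbf 1\{\langle\omega,\bar x\rangle>0\}$, each with $1\le\|x\|\le2$ and $u=(u',u_0)\preceq R$. We use two examples per term. Since $|\mathcal B|\le Cr\log P$ and $r\le\sqrt D$,
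$$M\le C\big(n_1+(K/n_1+1)\,r\log P\big)\le C(\sqrt D+D/d)\log P.$$

Let $\varsigma=1/(\lambda R^4\bar L)$ and $\gamma=\varsigma/R^3$. The two examples for a term are
$$\Big(x,\ \frac M\eta\big(u_0-\gamma^{-1}\big)\Big)\qquad\text{and}\qquad\Big(x',\ \frac M\eta\gamma^{-1}\Big),\qquad x'=x+\gamma(u'-u_0x).$$
They satisfy $(u_0-\gamma^{-1})\bar x+\gamma^{-1}\bar x'=u$. If $\|\omega\|\le\lambda^9$, then $\langle\omega,\bar x'-\bar x\rangle\preceq\varsigma\lambda^{-3}$. This proves the following fact.

> **(∗)** If $\|\omega\|\le\lambda^9$ and every gate argument has absolute value at least $\varsigma/2$, then $U_{\mathcal D}(\omega)=U(\omega)$ and $|\langle\omega,\bar x_m\rangle|\ge\varsigma/4$ for all $m$.

Let $\Omega$ be the event that, for every pair, $\|w^{(0)}\|\le P$ and all gate arguments at $\omega^{(0)}$ and at $\omega^{(0)}\pm U(\omega^{(0)})$ have absolute value at least $\varsigma$.

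**Lemma A.3.** $\mathbb P(\Omega)\ge0.998$.

*Proof.* By Gaussian concentration, the norm condition fails with probability at most $e^Pe^{-d(P-1)^2/2}\le0.001$.

The entries of $U$ are integers $\preceq R$, and $U$ vanishes on the column coordinates. Outside those coordinates, a gate vector $\bar x$ has entries in $\{0,1,1/\lambda,\pm\delta,\pm\rho\}$. Hence $0$ and $\pm\langle U(\omega^{(0)}),\bar x\rangle$ lie in a deterministic set of size $\preceq R^4$. The variable $\langle w^{(0)},x\rangle$ has density at most $\sqrt d$. A union bound over this set, the gates and the pairs shows that the second condition fails with probability $\preceq LR^4\varsigma\le1/\lambda$. ∎

On $\Omega$, since $F_0=0$, fact (∗) shows that the first two steps obey (1) with $U$ in place of $U_{\mathcal D}$.

### A.4 The First Two Steps

Consider one pair. Coordinates without a superscript now denote initial values. Define the following events.

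- $A_i=\{|\nu_i|<\rho|\mu_i|\}$ and $A=\bigcup_iA_i$. The event $A'$ is that at least two of the $A_i$ occur.
- $E$ is the event that some read form has absolute value at most $\delta P^2$.
- $E'=E\cup\{\min_j|\ell_j|\le P/\lambda\}$.

The $A_i$ are independent, and $E$ and $E'$ are independent of the address coordinates. By (4) and the Gaussian density bound,
$$\mathbb P(A)\preceq\lambda^{-14},\quad\mathbb P(A')\preceq\lambda^{-28},\quad\mathbb P(E)\preceq\lambda^{-5},\quad\mathbb P(E')\preceq\lambda^{-1}.\tag{5}$$
Therefore the random variable
$$\Delta=\lambda^{-1}+\lambda^4\mathbf 1_E+\lambda^{13}\mathbf 1_A+\lambda^{14}\mathbf 1_{(A\cap E')\cup A'}$$
has $\mathbb E\Delta\preceq1/\lambda$.

Put $\Xi=\sum_lh_l\operatorname{sgn}\xi_l$ and $V_i=\tau v_{iJ}+\Xi e_b$, and define
$$G(x)=2\lambda^2R^2\sum_i\mathbf 1_{A_i}\,s_i\,\mu_i^2\,\sigma(s_i\langle V_i,\bar x\rangle).$$
Let $o_t(x)$ be the average of $a^{(t)}\sigma(\langle\omega^{(t)},\bar x\rangle)$ over the two neurons of the pair. Thus $f_t$ is the average of $o_t$ over the pairs.

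**Lemma A.4.** On $\Omega$, we have $o_1(x)\preceq\Delta\|\bar x\|$. If in addition $\sup_\omega\|F_1(\omega)\|\preceq1/\lambda$, then $o_2(x)-G(x)\preceq\Delta\|\bar x\|$.

*Proof.* We first show that
$$U_1(\omega^{(1)})=0.\tag{6}$$
Note that $b^{(1)}\in\lambda^2\mathbb Z$ and $b^{(1)}\preceq\lambda^2$, and that $\rho|\mu_i^{(1)}|\le1$ for all $i$. If $A_i$ holds, then $\nu_i$ moves by $\pm R$, so $|\nu_i^{(1)}+b^{(1)}|\ge R/2$ and switch $i$ vanishes. If $A_i$ fails, then $(\mu_i,\nu_i)$ does not move. In that case either $b^{(1)}=0$ and the switch remains zero, or $|\nu_i+b^{(1)}|\ge\lambda^2-P$ and it vanishes as well. This proves (6).

At initialization, all $Z_{je}$ and $Z_*$ have absolute value at most $P^2$. So $U_2(\omega^{(0)})=0$ outside $E$. We distinguish four cases, and $G=0$ in the first two.

*Case 1: neither $A$ nor $E$ holds.* The pair does not move in the first step, so $o_1=0$. In the second step it moves only through $F_1$, so $o_2(x)\preceq\|\bar x\|/\lambda$.

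*Case 2: $E$ holds and $A$ does not.* Here $a^{(1)},\omega^{(1)}\preceq\lambda^2$. Lemma A.2 with $a=\pm1$, together with (6), gives $U(\omega^{(1)})=0$. Thus $a^{(2)},\omega^{(2)}\preceq\lambda^2$, and $o_1(x),o_2(x)\preceq\lambda^4\|\bar x\|$.

*Case 3: $A$ holds.* Here $a^{(1)},\omega^{(1)}\preceq R$, so $o_1(x)\preceq\lambda^{12}\|\bar x\|$. The signal part of $\omega^{(1)}$ is $\preceq\lambda^2$. By (1) and (6),
$$a^{(2)}-a^{(1)}\preceq\lambda^4+R/\lambda\preceq R/\lambda,\qquad\omega^{(2)}-a^{(1)}U_2(\omega^{(1)})\preceq R.\tag{7}$$
Hence $o_2(x)$ and $G(x)$ are both $\preceq\lambda^{14}\|\bar x\|$. This suffices on $(A\cap E')\cup A'$.

*Case 4: exactly one event $A_I$ holds, and $E'$ does not.* This is the rest of Case 3. Because $E$ fails, the only first-layer coordinates that move in the first step are $\mu_I$ and $\nu_I$.

Consider a switch $\mathsf S(\ell,\delta Z)$ at time $1$. If $Z$ contains $\nu_I$, then $\delta|Z|\ge\lambda/2>|\ell|$. Otherwise $\delta|Z|\le\delta P^2<|\ell|$. Therefore
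$$\mathsf S(\ell,\delta Z)(\omega^{(1)})=\operatorname{sgn}(\ell)\,\mathbf 1\{Z\text{ contains }\nu_I\}.\tag{8}$$
Because $E'$ fails, $\operatorname{sgn}\ell_{j,e}=\operatorname{sgn}\ell_j$. By (3),
$$U_2(\omega^{(1)})=2\lambda^2\Big(\tau\sum_ec_{IJe}\,e+\Xi e_b\Big)=2\lambda^2V_I.$$
Moreover,
$$a^{(1)}=\pm1+Rs_I\big(|\mu_I|+\operatorname{sgn}(\mu_I)\,\nu_I\big),\qquad|\nu_I|\le\rho P.\tag{9}$$
Together with (7), this gives, for both neurons of the pair,
$$a^{(2)}-Rs_I|\mu_I|\preceq R/\lambda,\qquad\omega^{(2)}-2\lambda^2Rs_I|\mu_I|V_I\preceq\lambda R.$$
Since $\sigma$ is positively homogeneous and $1$-Lipschitz, $o_2(x)-G(x)\preceq\lambda R^2\|\bar x\|=\lambda^{13}\|\bar x\|$. ∎

*Proof of Theorem 4.1(i), before rounding.* The vector $V_i$ is independent of the address coordinates, and its law is symmetric given $J$. Hence, with $z=B^\top x$,
$$\mathbb E\sigma(s_i\langle V_i,\bar x\rangle)=\frac1{2n_2}\sum_j\mathbb E|\langle v_{ij},\bar z\rangle+\Xi|.$$
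By (2) and (4), $\mathbb EG=\tilde g\circ B^\top$.

The radius and the angle of $(\mu_i,\nu_i)$ are independent, so $\mathbb E[\mu_i^4\mathbf 1_{A_i}]\preceq\rho$. It follows that $\mathbb E\|G\|^2\preceq\lambda^{14}$. The pairs are independent and $L\ge\lambda^{16}$. By Markov's inequality, with probability at least $0.995$,
$$\frac2L\sum_{\text{pairs}}\Delta\preceq\frac1\lambda\qquad\text{and}\qquad\Big\|\frac2L\sum_{\text{pairs}}G-\tilde g\circ B^\top\Big\|\preceq\frac1\lambda.$$
Intersect this event with $\Omega$. The first part of Lemma A.4 gives $f_1(x_m)\preceq1/\lambda$ for all $m$, so $\sup_\omega\|F_1(\omega)\|\preceq1/\lambda$. The second part then gives $\|f_2-\tilde g\circ B^\top\|\preceq1/\lambda$. By Lemma A.1, $\|f_2-f^*\|\le3\epsilon/4$ with probability at least $0.993$. ∎

### A.5 Later Steps and Rounding

*Proof of Theorem 4.1(ii), before rounding.* Now $L\le\lambda^{17}$. Let $\check\omega=\omega^{(1)}+a^{(1)}U_2(\omega^{(1)})$ be the second iterate without feedback. We claim that on $\Omega$, outside an event of probability at most $0.001$, every neuron has $U(\check\omega)=0$ and all its gate arguments at $\check\omega$ have absolute value at least $\varsigma$.

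In Cases 1 and 2 this holds because $U(\omega^{(1)})=0$ and $\check\omega=\omega^{(1)}$. By (5), the event $A'\cup(A\cap E)$ has probability $\preceq\lambda^{-19}$ for each pair, and we exclude it.

In the remaining case, exactly one $A_I$ holds and $E$ fails. The derivations of (8) and (9) used nothing more. By (8), the bias component $N\in\lambda^2\mathbb Z$ of $U_2(\omega^{(1)})$ equals a function of $I$ and the non-address coordinates.

Fix $I$, those coordinates, and an angle of $(\mu_I,\nu_I)$ for which $A_I$ holds. The radius of $(\mu_I,\nu_I)$ has density at most $\sqrt d$. Expression (9) is affine in the radius, with slope at least $R/2$ in absolute value. If $N\ne0$, the same is true of $\nu_I^{(1)}+a^{(1)}N$. Summing over $I$, the events
$$|a^{(1)}|<\lambda\qquad\text{and}\qquad\big\{N\ne0,\ |\nu_I^{(1)}+a^{(1)}N|\le2\big\}$$
therefore occur in this case with probability $\preceq\rho\lambda/R\preceq\lambda^{-19}$ for each pair. We exclude them too. The total excluded probability is $\preceq L\lambda^{-19}\le\lambda^{-2}$.

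Lemma A.2, applied at $\omega^{(1)}$ with $a=a^{(1)}$, now proves the claim for $U_2$. If $N=0$, the gate arguments of $U_1$ are unchanged and (6) applies. If $N\ne0$, then $|\nu_i^{(1)}+a^{(1)}N|>2$ for every $i$. For $i=I$ this holds by exclusion, and for $i\ne I$ it holds because $|a^{(1)}N|\ge\lambda^3$. As $\rho|\mu_i^{(1)}|\le1$, the claim follows for $U_1$.

Suppose that, at some time, each $\omega$ is within $\varsigma/6$ of its $\check\omega$ and each $a$ is within $1$ of $a^{(2)}$. Since $\check\omega\preceq\lambda^8$ and the gate vectors $\bar x$ have norm below $3$, fact (∗) gives $U_{\mathcal D}(\omega)=U(\check\omega)=0$. The next step then acts only through the feedback, and it moves each parameter by at most $\eta L^C$. The same bound holds for $\omega^{(2)}-\check\omega$.

We have $\varsigma\ge L^{-C}$. So if $\eta T$ is at most a sufficiently small inverse power of $L$, induction keeps all neurons in this neighborhood until time $T$, and gives $\|f_t-f_2\|\le\epsilon/8$ for $2\le t\le T$. ∎

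*Rounding.* On the events above, the inputs, the numbers $\eta y_m$ and the parameters are bounded by $\bar L^C$. All training preactivations have absolute value at least $\varsigma/4\ge\bar L^{-C}$. For a fixed activation pattern, a gradient step is a polynomial map of bounded degree, and on this range it is $\bar L^C$-Lipschitz in the data and the parameters.

Round the rotated data to multiples of $2^{-\beta}$, where $\beta=\lceil C\log(\bar L/\eta)\rceil$ and $C$ is large. Applying the Lipschitz bound at time $0$ and then at time $1$ shows that both activation patterns are unchanged, and that $\theta^{(2)}$ changes by at most $2^{-\beta}\bar L^{C'}$, with $C'$ independent of $\beta$. Thus $f_2$ changes by at most $\epsilon/8$.

In part (ii), the later values of $U_{\mathcal D}$ now have norm at most $2^{-\beta}\bar L^{C'}\le\eta$, which the drift bound absorbs. Finally, $|y_m|\le\bar L^{C'}/\eta\le2^\beta$. This completes the proof of Theorem 4.1. ∎

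## Appendix B. Proofs of the Lower Bounds

Let $f^*_1,\dots,f^*_{\mathcal N}$ be targets whose links form a $5\epsilon$-separated subset of $\mathcal G$. Each is invariant under the group $O_*$ of orthogonal maps that fix $S^*$ pointwise. For an equivariant learner, applying an element of $O_*$ to a dataset therefore does not change the law of $\|\mathcal A(\mathcal D)-f^*_j\|$.

### B.1 Proof of Theorem 4.2(i)

Let $x_m^\perp$ be the component of $x_m$ orthogonal to $S^*$. Choose an index set $\mathcal I$ such that $(x_i^\perp)_{i\in\mathcal I}$ is a basis of the span of these components. Then $|\mathcal I|\le d'-r$. The *record* of a dataset consists of

- its size and its labels,
- the vectors $B^\top x_m$,
- the set $\mathcal I$ and the products $\langle x_m^\perp,x_i^\perp\rangle$ for all $m$ and all $i\in\mathcal I$.

Each product takes at most $3d\,2^{4\beta}$ values. So there are at most $\exp(CMd'(\beta+\log d))$ records.

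The record determines the whole Gram matrix $\Sigma$ of the $x_m^\perp$, through $\Sigma=\Sigma_{\cdot\mathcal I}\Sigma_{\mathcal I\mathcal I}^{-1}\Sigma_{\mathcal I\cdot}$. Two datasets with the same record thus differ by an element of $O_*$. If they were distilled for distinct targets $f^*_i$ and $f^*_j$, then the first dataset would be distilled for both. With positive probability, its output would be within $\epsilon$ of both targets, which contradicts separation. Hence $\mathcal N$ is at most the number of records. ∎

### B.2 Proof of Theorem 4.2(ii)

We use two known bounds.

- A family of $k$ polynomials of degree at most $\Delta\ge1$ in $n$ real variables has at most $(8e\Delta k)^n$ sign vectors in $\{-,0,+\}^k$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).
- In a $[0,1]$-valued class of pseudo-dimension $V$, any subset that is $u$-separated in $L^1$ of a probability measure has at most $e(V+1)(2e/u)^V$ elements (Haussler, 1995).

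After keeping a $1/M$ fraction of the targets, we may assume that all datasets have the same size. After applying elements of $O_*$, we may assume that all inputs lie in one fixed $d'$-dimensional subspace. The datasets are then described by $n\le M(d'+1)$ real variables. By Fubini's theorem, some initialization succeeds for at least half of the remaining targets. Fix it, and let $\mathcal F$ be the class of outputs $f_T$ as the $n$ variables range over $\mathbb R^n$.

Suppose that $\mathcal F$ shatters $V$ test points with given thresholds. Once the activation patterns before time $t$ are fixed, (1) shows that $\theta^{(t)}$ is a polynomial in the data. Its degree satisfies $\Delta_0=0$ and $\Delta_{t+1}\le3\Delta_t+2$, so $\Delta_t\le3^t-1$.

Partition $\mathbb R^n$ successively by the signs of

1. the training preactivations at each of the times $0,\dots,T-1$,
2. the $LV$ test preactivations at time $T$,
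3. the $V$ differences between outputs and thresholds.

In each of these $T+2$ rounds, each existing cell is split by at most $LMV$ polynomials of degree at most $2\cdot3^T$. Therefore
$$2^V\le(16e\,3^TLMV)^{n(T+2)},$$
which gives $V\le CMd'T^2\log(LMd)$.

Now clip all functions to $[-\Gamma^2/\epsilon,\Gamma^2/\epsilon]$. Clipping does not increase the pseudo-dimension or any distance. By the $L^4$ bound, it moves each target by at most $\epsilon$. So each successful clipped output is within $2\epsilon$ of its target.

These outputs number at least $\mathcal N/(2M)$. They are $\epsilon$-separated in $L^2$, and hence $\epsilon^3/(2\Gamma^2)$-separated in $L^1$. Haussler's bound gives $\log(\mathcal N/2M)\le C(V+1)\log(2\Gamma/\epsilon)$, and the claim follows. ∎

### B.3 Proof of Theorem 4.4

Let $O(d)$ act by linear isometries on a Hilbert space, and let $\Phi$ map $\mathbb R^d$ into this space with $\Phi(Qx)=Q\Phi(x)$. Suppose that $h_1,\dots,h_{\mathcal N}$ are fixed by $O_*$, have norm at most $\Gamma$, and are $5\epsilon$-separated. Suppose also that each is within $\epsilon$ of a linear combination of $M$ vectors $\Phi(x_m)$ with $\beta$-bit $x_m$. We claim that
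$$\log\mathcal N\le CM\big(r\beta+\log(2d\Gamma/\epsilon)\big).\tag{10}$$

Let $\Pi$ be the orthogonal projection onto the vectors fixed by $O_*$. Then $\Pi Q=\Pi$ for $Q\in O_*$, so $\Pi\Phi(x)$ depends only on $B^\top x$ and $\|x\|^2$. It therefore takes at most $d\,e^{Cr\beta}$ values.

Projecting an approximant does not increase its distance to $h_j$. The projected approximants are thus $3\epsilon$-separated, have norm at most $2\Gamma$, and lie in a union of at most $(d\,e^{Cr\beta})^M$ subspaces of dimension at most $M$. By a volume argument, each subspace contains at most $(3\Gamma/\epsilon)^M$ of them. This proves (10).

Part (i) is the case $\Phi(x)=k(x,\cdot)$.

For part (ii), let $\Phi(x)$ be the square-integrable random vector $\nabla_\theta f_{\theta^{(0)}}(x)$. The group acts by $(Qh)(\theta)=Qh(Q^{-1}\theta)$, where $Q$ rotates every $w_i$. Since $f_0=0$, the synthetic gradient is a linear combination of the $\Phi(x_m)$. The population gradient is $-\mathcal Tf^*$, where $\mathcal Tf=\mathbb E_x[f(x)\Phi(x)]$.

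The map $\mathcal T$ commutes with $O(d)$, and the homogeneous harmonic polynomials of degree $p$ form an irreducible representation. Hence $\|\mathcal Tf\|=c\|f\|$ on this space for some $c\ge0$.

To see that $c>0$, take $f=x_1\cdots x_p$ and $\hat w=w/\|w\|$. Then
$$\mathbb E[f(x)\mid\langle\hat w,x\rangle=t]=f(\hat w)\,\mathrm{He}_p(t).$$
The $p$-th Hermite coefficient of $\sigma$ is nonzero for even $p$, and that of $\sigma'$ is nonzero for odd $p$. So the $a$-components or the $b$-components of $\mathcal Tf$ are nonzero.

The multilinear forms of degree $p$ in $x_1,\dots,x_r$ are harmonic and span $\binom rp$ dimensions. Their unit ball contains a $1/2$-separated set of size $2^{\binom rp}$. Apply (10) to the image of this set under $\mathcal T/c$, with $\epsilon=1/10$ and $\Gamma=1$. ∎

## Appendix C. Proof of Corollary 4.3

### C.1 Upper Bound for Polynomial Links

A link $g\in\mathcal P_{r,p}$ has normalized Hermite coefficients bounded by $1$. Its monomial coefficients are therefore bounded by $C(r+1)^p$. We can write
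$$g(z)=\sum_{i_1,\dots,i_{p-1}\le r+1}\bar z_{i_1}\cdots\bar z_{i_{p-1}}\,\langle u_{i_1\dots i_{p-1}},\bar z\rangle,$$
where the vectors $u_{i_1\dots i_{p-1}}$ have norm at most $(r+1)^C$. To each product of $p$ linear forms, apply the identities
$$t_1\cdots t_p=\frac1{2^pp!}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\Big(\sum_js_jt_j\Big)^p,\qquad t^p=\sigma(t)^p+(-1)^p\sigma(-t)^p.$$
This expresses $g$ exactly as a teacher of order $p$ with $K=2^{p+1}(r+1)^{p-1}$ neurons, so its size is $O(r^p)$. Theorem 4.1(i) applies with $P=(d/\epsilon)^C$ and $\bar L=L$.

### C.2 Upper Bound for Hölder Links

Fix an integer $q\ge1$ with $\alpha<(r+2q+1)/2$. We use Corollary 2.4(3) of Yang and Zhou (2023). It states that every function in the Hölder unit ball of order $\alpha$ can be approximated, uniformly on the Euclidean unit ball and with error $CK^{-\alpha/r}$, by a network
$$\sum_{k=1}^Kc_k\,\sigma(\langle v_k,\bar z\rangle)^q,\qquad\|v_k\|=1,\qquad\sum_k|c_k|\le CK^{(r+2q+1-2\alpha)/(2r)}.$$

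Apply this to $z\mapsto\varrho^{-\alpha}g(\varrho z)$, with $\varrho=\log(1/\epsilon)\ge1$ and $K=\lceil C\varrho^r\epsilon^{-r/\alpha}\rceil$. After rescaling, we obtain a teacher with weights bounded by $\epsilon^{-C}$ that is within $\epsilon/4$ of $g$ on $\{\|z\|\le\varrho\}$.

Outside this ball, both functions are bounded by $\epsilon^{-C}(1+\|z\|)^q$. Their $L^2$ distance there is at most $\epsilon^{-C}e^{-\varrho^2/16}$, which is at most $\epsilon/4$ for small $\epsilon$. Theorem 4.1(i), with accuracy $\epsilon/2$, gives the upper bound.

### C.3 Lower Bounds

The class $\mathcal P_{r,p}$ is a Euclidean unit ball of dimension $\binom{r+p}p$. So $\mathrm{Ent}(\mathcal P_{r,p},\epsilon)\ge cr^p$ for $\epsilon\le1/10$. Gaussian hypercontractivity allows $\Gamma=3^{p/2}$.

For $\mathcal H_{r,\alpha}$ we may take $\Gamma=1$. Place $n^r$ disjoint smooth bumps of width $1/n$ and height $cn^{-\alpha}$ in $[0,1]^r$. All their subsums lie in $\mathcal H_{r,\alpha}$. By the Varshamov–Gilbert bound, $2^{n^r/8}$ of these subsums have pairwise distances at least $c'n^{-\alpha}$. Choosing $n\asymp\epsilon^{-1/\alpha}$ gives $\mathrm{Ent}(\mathcal H_{r,\alpha},\epsilon)\ge c\epsilon^{-r/\alpha}$.

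In both cases we may assume $M\le D$, since otherwise there is nothing to prove. Theorem 4.2(ii) with $T=2$ then gives
$$M\min(M+r,d)=\tilde\Omega(D).$$
Theorem 4.2(i) gives the same bound for every equivariant learner at polylogarithmic precision. Hence $M=\tilde\Omega(D/d)$ and $M=\tilde\Omega(\min(\sqrt D,D/r))$. Since $r\le\sqrt D$ in both cases, $M=\tilde\Omega(\sqrt D+D/d)$. ∎
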